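\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\id}{id}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[How many shocks does an iterated RMM copula need?]{How many shocks does an iterated reflected maxmin copula need?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
It was shown in \cite{KKMO} that the iterates of the bivariate reflected maxmin transformation (RMM for short) converge. Every step adds one systemic shock, and we ask how well the outcome can be reproduced with only $n$ shocks. Let $E_n$ be the worst uniform distance from a copula obtained from the product copula by any number of RMM transformations, with arbitrary generators, to the set of copulas obtained by $n$ of them. (1) In the bivariate case $\frac1{250}\le(n+1)^2E_n\le17$. The lower bound comes from an explicit limit copula. By comparison, stopping the iteration after $n$ steps can leave an error of order $1/n$. (2) For a fixed limit of the bivariate iteration started at the product copula the distance is $o(n^{-2})$, and no better rate holds for all such limits. (3) In the multivariate case with $p$ maxima and $q$ minima let $r=\max\{p,q\}$. Up to constants, $nE_n$ equals $1$ for $r=2$, lies between $1$ and $(\log n)^{3/2}$ for $r=3$, and lies between $(\log n)^{r-2}$ and $(\log n)^{r-3/2}$ for $r\ge4$. The upper bounds in (1) and (3) extend to dependent endogenous shocks at the cost of one more transformation per component.
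\end{abstract}

\keywords{Copula; shock models; maxmin copulas; reflected maxmin copulas; best approximation; discrepancy}
\subjclass[2020]{Primary: 60E05; Secondary: 62H05, 41A25, 11K38}

\maketitle

\section{Introduction}

By Sklar's theorem \cite{Skla}, the dependence within a random vector is described by a copula; we refer to \cite{Nels,DuSe} for the general theory. Copulas that arise from shock models are attractive because they also say where the dependence comes from. Their study goes back to Marshall and Olkin \cite{MaOl} and Marshall \cite{Mars}, and a general framework was given by Durante, Girard, and Mazo \cite{DuGiMa}. Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} let the systemic shock act on two components in opposite directions and obtained the \emph{maxmin copulas}. Dependent endogenous shocks were admitted in \cite{DuOmOrRu}, which turns the model into a transformation of copulas. A flip in one variable gives the \emph{reflected maxmin copulas} of \cite{KoOm}, \emph{RMM} for short.

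Our starting point is the paper \cite{KKMO} by Kokol Bukov\v{s}ek, Ko\v{s}ir, Moj\v{s}kerc, and Omladi\v{c}. They construct the RMM transformation in every dimension, prove that its bivariate iterates converge, and express the limit by an infinite product with one factor for each shock. In this paper we determine how much is gained by having so many shocks.

As an example, take endogenous shocks $X_1,X_2$, independent systemic shocks $Z_1,\ldots,Z_N$, and increasing changes of scale $h_k$, and let
\[
 Y_1=\max(X_1,Z_1,\ldots,Z_N),\qquad Y_2=\min(X_2,h_1(Z_1),\ldots,h_N(Z_N)).
\]
Models of this kind correspond to compositions of $N$ RMM transformations. Each shock costs two generating functions, so one would like to replace $N$ by a small number $n$. We denote by $E_n$ the worst-case error of the best such replacement when the endogenous shocks are independent. There is no bound on $N$ and no smoothness assumption on the generators.

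Our first main result, Theorem \ref{thm:main}, says that in the bivariate case
\[
 \frac{1}{250(n+1)^2}\le E_n\le\frac{17}{(n+1)^2}.
\]
So the number of shocks needed for accuracy $\varepsilon$ is, in the worst case, of exact order $\varepsilon^{-1/2}$. The lower bound holds for a limit copula of \cite{KKMO} with piecewise linear generators, and already for the corresponding $(n+1)$-st iterate. Hence each new shock produces new copulas, and saving one shock can cost as much, up to a constant, as saving infinitely many. The upper bound cannot be reached by stopping the iteration, which may leave an error of order $1/n$; the shocks have to be taken apart and reassembled. In Theorem \ref{thm:single} we show that the exponent $2$ is optimal even for a single limit copula.

Our second main result, Theorem \ref{thm:multi}, concerns $p$ maxima and $q$ minima. The answer depends on $r=\max\{p,q\}$, and the quadratic rate holds only for $r=1$. For $r=2$, which covers both trivariate models, $E_n$ has exact order $1/n$. For $r\ge4$ it lies between constant multiples of $(\log n)^{r-2}/n$ and $(\log n)^{r-3/2}/n$. We leave open this factor of $\sqrt{\log n}$, and a factor of $(\log n)^{3/2}$ for $r=3$. The multivariate lower bounds use generators that vary from step to step.

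Compositions of RMM transformations are products of the type introduced by Liebscher \cite{Lieb}. The equivalence of such products with an iterative scheme is due to Arbel, Crispino, and Girard \cite{ArCrGi}. We know of no earlier bounds on the number of RMM factors needed for a given accuracy; the evidence on speed in \cite{KKMO} is numerical. In higher dimensions we are led to approximate a measure on $\RR^r$ by a measure carried by $n$ chains. The closest earlier work concerns $n$ atoms, for which Aistleitner, Bilyk, and Nikolov \cite{AiBiNi} obtain the error $O((\log n)^{r-1/2}/n)$; see also \cite{Ull}, and \cite{Maga} for approximation by permutations. With chains we gain a logarithm over this bound. Lower bounds for atoms do not apply directly, since one chain may contain any number of them.

In Section \ref{sec:shocks} we describe compositions of RMM transformations. The bivariate upper bound is proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:chains} treats measures on chains, and Section \ref{sec:multi} applies the results to multivariate RMM copulas.

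\section{Reflected maxmin copulas for several shocks}\label{sec:shocks}

In this section we fix $p,q\ge1$ and $d=p+q$. A \emph{generator} is a function $f\colon[0,1]\to[0,1]$ satisfying the conditions of \cite{KoOm}:
\begin{description}
 \item[(G1)] $f(0)=f(1)=0$,
 \item[(G2)] $\widehat f(u)=u+f(u)$ is nondecreasing on $[0,1]$,
 \item[(G3)] $f(u)/u$ is nonincreasing on $(0,1]$.
\end{description}
The RMM transformation with $p$ maxima, $q$ minima, and generators $\mathbf f=(f_1,\ldots,f_d)$ sends a $d$-copula $C$ to the copula given on $(0,1]^d$ by
\begin{equation}\label{rmm}
 T_{\mathbf f}(C)(\bu)=C(\widehat f_1(u_1),\ldots,\widehat f_d(u_d))
 \Bigl(\min_{j\le p}\frac{u_j}{\widehat f_j(u_j)}+\min_{j>p}\frac{u_j}{\widehat f_j(u_j)}-1\Bigr)_+ .
\end{equation}
Here $t_+=\max\{0,t\}$. This is the formula of \cite[Theorem 14]{KKMO} after cancellation. We work with reflected copulas throughout and omit the superscript that marks the flip there. For $p=q=1$ the iterates $T_{f,g}^{(N)}(C)$ converge uniformly by \cite[Theorem 8]{KKMO}, and we denote the limit by $\overline C_{f,g}$.

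Let $\cT_n$ be the set of compositions of $n$ transformations \eqref{rmm}, each with its own generators. Let $\Pi$ be the product copula and $\cS_n=\{T(\Pi):T\in\cT_n\}$. Zero generators give the identity, so these sets increase with $n$. We write $\|\cdot\|$ for the uniform norm, $\cS_\infty$ for the closure of $\bigcup_n\cS_n$, and
\[
 E_n(p,q)=\sup_{D\in\cS_\infty}\dist(D,\cS_n).
\]
The supremum does not change if it is taken over $\bigcup_N\cS_N$.

It is convenient to substitute $u_j=e^{-x_j}$. A \emph{system of $N$ shocks} is a family of nondecreasing functions $A_{kj}$ on $[0,\infty)$, where $1\le k\le N$ and $1\le j\le d$, such that $A_{kj}(0)=0$ and the functions
\[
 A_{0j}(x)=x-\sum_{k=1}^NA_{kj}(x)
\]
are nondecreasing as well. Thus the $A_{kj}$ are Lipschitz and $\sum_{k\ge1}A_{kj}'\le1$ almost everywhere. The $k$-th \emph{shock} is $(A_{k1},\ldots,A_{kd})$. For $k\ge1$ put
\[
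 P_k=\exp\bigl(-\max_{j\le p}A_{kj}(x_j)\bigr),\qquad Q_k=\exp\bigl(-\max_{j>p}A_{kj}(x_j)\bigr).
\]
The following is a version of \cite[Proposition 5]{ArCrGi}.

\begin{lemma}\label{product}
The members of $\cT_N$ are exactly the transformations
\begin{equation}\label{system}
 T(C)(e^{-\bx})=C\bigl(e^{-A_{01}(x_1)},\ldots,e^{-A_{0d}(x_d)}\bigr)\prod_{k=1}^N(P_k+Q_k-1)_+
\end{equation}
given by systems of $N$ shocks.
\end{lemma}

\begin{proof}
We treat each component separately and omit $j$. The formula $\Phi(x)=-\log\widehat f(e^{-x})$ identifies generators with the functions $\Phi$ such that $\Phi(0)=0$ and both $\Phi$ and $\id-\Phi$ are nondecreasing. Given $T_{\mathbf f_1}\circ\cdots\circ T_{\mathbf f_N}$, let $R_0=\id$ and $R_k=\Phi_k\circ R_{k-1}$. Induction gives \eqref{system} with $A_k=(\id-\Phi_k)\circ R_{k-1}$ and $A_0=R_N$.

Conversely, given a system, let $R_k=\id-A_1-\cdots-A_k$. Both terms of $R_{k-1}=R_k+A_k$ are nondecreasing. So $R_k=\Phi_k\circ R_{k-1}$, where $\Phi_k$ and $\id-\Phi_k$ are nondecreasing on the range of $R_{k-1}$. This range is an interval starting at $0$. If it is bounded, we continue $\Phi_k$ by a constant.
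\end{proof}

The \emph{copula of a system} is $T(\Pi)$. We measure the size of a shock by its \emph{weights}
\[
 \sigma_{kj}=\int_0^\infty e^{-x}A_{kj}'(x)\,dx,\qquad\text{so that}\qquad\sum_{k\ge1}\sigma_{kj}\le1 .
\]

\begin{lemma}\label{weight}
For all $x\ge0$ we have $e^{A_{kj}(x)}-1\le\sigma_{kj}e^x$.
\end{lemma}

\begin{proof}
Write $A=A_{kj}$. For $t\le x$ we have $A(x)-A(t)\le x-t$. Hence
\[
 \sigma_{kj}\ge e^{A(x)-x}\int_0^xe^{-A(t)}A'(t)\,dt=e^{-x}\bigl(e^{A(x)}-1\bigr).\qedhere
\]
\end{proof}

Although $E_n$ is defined through $\Pi$, every upper bound for it applies to dependent endogenous shocks.

\begin{proposition}\label{dependent}
For all $N$, $T\in\cT_N$, and $\varepsilon>E_n(p,q)$ there is a $T'\in\cT_{n+d}$ such that $\|T(C)-T'(C)\|\le\varepsilon$ for every copula $C$.
\end{proposition}

\begin{proof}
Let $R_j=\sum_{k\ge1}A_{kj}$. As in Lemma \ref{product}, we have $A_{kj}=\bar A_{kj}\circ R_j$ for a system $(\bar A_{kj})$, and $\bar A_{0j}=0$ on the range of $R_j$. If $D$ is the copula of this system, the product over $k$ in \eqref{system} equals $D(e^{-R_1(x_1)},\ldots,e^{-R_d(x_d)})$. Define $T'$ by replacing $D$ with an $S\in\cS_n$ such that $\|D-S\|\le\varepsilon$. Let $(B_{kj})$ be a system of $S$. Then $T'$ is of the form \eqref{system}, with the $n$ shocks $(B_{kj}\circ R_j)_j$ and $d$ further shocks, the $j$-th of which has $B_{0j}\circ R_j$ in place $j$ and zero elsewhere.
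\end{proof}

\section{Reducing the number of shocks}\label{sec:upper}

In this section and the next one $p=q=1$. We write $(A_k,B_k)$ for the $k$-th shock, $\sigma_k,\tau_k$ for its weights, and $a_k=e^{A_k}-1$, $b_k=e^{B_k}-1$. The copula of a system is then
\begin{equation}\label{bivariate}
 D(e^{-x},e^{-y})=e^{-x-y}\prod_{k=1}^N\bigl(1-a_k(x)b_k(y)\bigr)_+ .
\end{equation}
For $s>0$ we call a shock \emph{$s$-light} if $\sigma_k,\tau_k\le s$. We first show that light shocks enter \eqref{bivariate} essentially through the sum $\sum_kA_k(x)B_k(y)$. Then we shorten this sum.

\begin{lemma}\label{linear}
If all shocks of a system are $s$-light, then
\[
 0\le\exp\Bigl(-\sum_kA_k(x)B_k(y)\Bigr)-\prod_k\bigl(1-a_k(x)b_k(y)\bigr)_+\le3s^2e^{x+y}.
\]
\end{lemma}

\begin{proof}
Let $z_k=a_k(x)b_k(y)$ and $z=s^2e^{x+y}$. By Lemma \ref{weight} we have $A_kB_k\le z_k\le z$, which gives the left inequality. For the right one we may assume $z<1$. The same lemma yields
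\[
 \sum_k(a_k-A_k)(x)=\sum_k\int_0^xa_k(t)A_k'(t)\,dt\le\int_0^xse^t\,dt\le se^x,
\]
and similarly for $b_k-B_k$. Therefore
\[
 \sum_k(z_k-A_kB_k)=\sum_k(a_k-A_k)b_k+\sum_kA_k(b_k-B_k)\le2z,
\]
so that $\exp(-\sum A_kB_k)\le\exp(-\sum z_k)+2z$. Let $t=\prod(1-z_k)$. Since $-\log(1-z_k)\le z_k/(1-z)$, we get $\exp(-\sum z_k)\le t^{1-z}\le(1-z)t+z\le t+z$.
\end{proof}

The next proof uses the idea behind checkerboard approximations (cf.\ \cite{DuSe}). Here we must also make sure that the new shocks can take the place of the old ones in a system.

\begin{lemma}\label{merge}
Let all shocks of a system be $s$-light and let $m=\lfloor s^{-2}\sum_k\sigma_k\tau_k\rfloor$. There is a system of $m$ shocks $(\widetilde A_i,\widetilde B_i)$, all $s$-light, such that
\begin{description}
 \item[(a)] $\sum_i\widetilde A_i'\le\sum_kA_k'$ and $\sum_i\widetilde B_i'\le\sum_kB_k'$ almost everywhere;
 \item[(b)] $\bigl|\sum_kA_k(x)B_k(y)-\sum_i\widetilde A_i(x)\widetilde B_i(y)\bigr|\le\frac54s^2e^{x+y}$ for all $x,y\ge0$.
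\end{description}
\end{lemma}

\begin{proof}
Let $\mu$ be the measure on $[0,\infty)^2$ with density $e^{-x-y}\sum_kA_k'(x)B_k'(y)$. Its mass is $\sum_k\sigma_k\tau_k$. Going from left to right, cut the quadrant into $m$ vertical strips of mass $s^2$ and a remainder of smaller mass. Let $\alpha_i,\beta_i$ be the marginal densities of the restriction of $\mu$ to the $i$-th strip, and put
\[
 \widetilde A_i(x)=\frac1s\int_0^xe^t\alpha_i(t)\,dt,\qquad\widetilde B_i(y)=\frac1s\int_0^ye^t\beta_i(t)\,dt.
\]
All the new weights equal $s$. Moreover, $\sum_i\widetilde A_i'\le s^{-1}\sum_k\tau_kA_k'\le\sum_kA_k'$, and similarly in the second variable. This proves \textbf{(a)}.

Let $\widetilde\mu$ be defined like $\mu$ from the new shocks. Its density is $s^{-2}\sum_i\alpha_i(x)\beta_i(y)$. For a rectangle $I\times J$, the contribution of one strip to $(\mu-\widetilde\mu)(I\times J)$ is $s^2$ times the covariance of two indicators. It is at most $s^2/4$ in absolute value, and it vanishes unless an endpoint of $I$ lies in the base of the strip. The remainder contributes less than $s^2$, and if its base meets $I$, then at most one strip contributes. So $|(\mu-\widetilde\mu)(I\times J)|\le\frac54s^2$.

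The difference in \textbf{(b)} is the integral of $e^{t+t'}$ over $[0,x]\times[0,y]$ with respect to $\mu-\widetilde\mu$. We have
\[
 e^t1_{[0,x]}(t)=1_{[0,x]}(t)+\int_0^xe^\xi1_{[\xi,x]}(t)\,d\xi,
\]
a mixture of indicators of intervals with total weight $e^x$. Using this in both variables gives \textbf{(b)}.
\end{proof}

\begin{proposition}\label{upper}
Let $D$ be the copula of a system, let $s>0$, and let
\[
 n(s)=\sum_k\min\Bigl\{1,\frac{(\sigma_k+\tau_k)^2}{s^2}\Bigr\}.
\]
If $n(s)<n+1$, then $\dist(D,\cS_n)\le\frac{17}4s^2$. In particular, $E_n(1,1)\le17/(n+1)^2$.
\end{proposition}

\begin{proof}
Replace the $s$-light shocks by those of Lemma \ref{merge} and keep the others. By part \textbf{(a)} of that lemma the result is a system, and it has at most $n(s)$ shocks. Apply Lemma \ref{linear} to the old and to the new light shocks. The two errors have the same sign, so by part \textbf{(b)} the two products differ by at most $(3+\frac54)s^2e^{x+y}$. The factors in \eqref{bivariate} that we kept lie in $[0,1]$, and the first claim follows.

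Since $\min\{1,t^2\}\le t$ for $t\ge0$, we have $n(s)\le2/s$. Letting $s$ decrease to $2/(n+1)$ gives the second claim.
\end{proof}

\section{Limit copulas that need many shocks}\label{sec:lower}

We now show that the number of shocks can be bounded from below by the values of a copula on a grid. Given $0\le x_0<\cdots<x_N$ and a copula $S$ with $S(e^{-x_N},e^{-x_N})>0$, put
\[
 \Lambda_{ij}=-\log\frac{S(e^{-x_i},e^{-x_j})}{e^{-x_i-x_j}},\qquad
 V_{ij}=\Lambda_{ij}-\Lambda_{i-1,j}-\Lambda_{i,j-1}+\Lambda_{i-1,j-1},
\]
the latter for $1\le i,j\le N$.

\begin{lemma}\label{rank}
Let $S$ as above be the copula of a system of $n$ shocks, and let
\[
 G_{ij}=\sum_{k=1}^n\bigl(a_k(x_i)-a_k(x_{i-1})\bigr)\bigl(b_k(x_j)-b_k(x_{j-1})\bigr).
\]
\begin{description}
 \item[(a)] We have $0\le e^{-2\Lambda_{NN}}V_{ij}\le G_{ij}\le V_{ij}$.
 \item[(b)] If $2e^{-2\Lambda_{NN}}V_{ii}>\sum_{j=1}^NV_{ij}$ for all $i$, then $n\ge N$.
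\end{description}
\end{lemma}

\begin{proof}
\textbf{(a)} By \eqref{bivariate},
\[
 V_{ij}=\sum_k\int_{a_k(x_{i-1})}^{a_k(x_i)}\int_{b_k(x_{j-1})}^{b_k(x_j)}\frac{db\,da}{(1-ab)^2},
\]
and in these integrals $1\ge1-ab\ge1-a_k(x_N)b_k(x_N)\ge e^{-\Lambda_{NN}}$.

\textbf{(b)} By \textbf{(a)} the $N\times N$ matrix $G$ is strictly diagonally dominant, hence invertible. It is also a sum of $n$ matrices of rank at most one.
\end{proof}

\begin{example}\label{tent}
Let $n\ge1$, $N=n+1$, $\lambda=1/(2N)$, and $f(u)=\min\{\lambda u,1-u\}$. Let $C$ be any copula, and let $D$ be $\overline C_{f,f}$ or any iterate $T_{f,f}^{(m)}(C)$ with $m\ge N$. Then
\[
 \|D-S\|>\frac1{250N^2}\qquad\text{for all }S\in\cS_n.
\]
\end{example}

\begin{proof}
Let $h=\log(1+\lambda)$ and $x_i=ih$ for $0\le i\le N$. Here $\Phi(x)=(x-h)_+$, so the shocks are $A_k(x)=B_k(x)=\min\{h,(x-(k-1)h)_+\}$. Thus $a_k(x_i)=b_k(x_i)$ equals $\lambda$ for $k\le i$ and $0$ for $k>i$, and the factor involving $C$ in \eqref{system} equals $1$ on the grid. So for $D$ we have
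\[
 \Lambda_{ij}=\theta\min\{i,j\},\qquad\text{where }\theta=-\log(1-\lambda^2)\ge\lambda^2 .
\]
The smallest value of $D$ on the grid is $(1-\lambda)^N/(1+\lambda)^N\ge1/(2\sqrt e)>0.303$.

Suppose that $S\in\cS_n$ and $\|D-S\|\le1/(250N^2)\le0.001$. Both copulas exceed $0.3$ on the grid, so their values $\Lambda_{ij}$ differ by at most $1/(75N^2)\le\theta/18$. For $S$ we therefore get
\[
 V_{ii}\ge\tfrac{14}{18}\theta,\qquad\sum_jV_{ij}=\Lambda_{iN}-\Lambda_{i-1,N}\le\tfrac{20}{18}\theta,
\]
and, since $N\ge2$,
\[
 e^{-2\Lambda_{NN}}\ge(1-\lambda^2)^{2N+1/9}\ge1-\frac{2N+1/9}{4N^2}>0.74 .
\]
As $2\cdot0.74\cdot14>20$, Lemma \ref{rank}\textbf{(b)} gives $n\ge N$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge1$ we have
\[
 \frac1{250(n+1)^2}\le\sup_{f,g}\dist(\overline\Pi_{f,g},\cS_n)\le E_n(1,1)\le\frac{17}{(n+1)^2}.
\]
Moreover, for every bivariate copula $C$ and all generators $f,g$, the distance from $\overline C_{f,g}$ to $\{T(C):T\in\cT_{n+2}\}$ is at most $17/(n+1)^2$.
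\end{theorem}

\begin{proof}
Combine Example \ref{tent} with Proposition \ref{upper}. For the last claim apply Proposition \ref{dependent} to the iterates and pass to the limit.
\end{proof}

\textbf{Remark.} The iteration itself does not achieve this order. Take $f$ as in Example \ref{tent}, but with $\lambda=1/(2n)$. At $u=v=(1+\lambda)^{-2n}$ the difference $T_{f,f}^{(n)}(\Pi)-\overline\Pi_{f,f}$ equals $u^2\bigl((1-\lambda^2)^n-(1-\lambda^2)^{2n}\bigr)$, which is asymptotic to $1/(4e^2n)$. \qed

\medskip
The generator in Example \ref{tent} depends on $n$. Our next result says what happens when the generators are fixed.

\begin{theorem}\label{thm:single}
In the bivariate case the following hold.
\begin{description}
 \item[(a)] For all generators $f,g$ we have $n^2\dist(\overline\Pi_{f,g},\cS_n)\to0$.
 \item[(b)] For every positive sequence $\varepsilon_n\to0$ there is a generator $f$ such that $n^2\dist(\overline\Pi_{f,f},\cS_n)\ge\varepsilon_n$ for infinitely many $n$.
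\end{description}
\end{theorem}

\begin{proof}
\textbf{(a)} The systems of the iterates are the initial parts of one infinite sequence of shocks. Define $n(s)$ by summing over this sequence. The $k$-th term of $s\,n(s)$ is at most $\min\{s,\sigma_k+\tau_k\}$, so $s\,n(s)\to0$ as $s\to0$ by dominated convergence. Hence for any $\gamma>0$ we have $n(\gamma/n)\le n$ for large $n$. By Proposition \ref{upper} all the iterates, and so their limit, are then within $17\gamma^2/(4n^2)$ of $\cS_n$.

\textbf{(b)} For $l\ge1$ choose integers $N_l\ge2$ with $N_{l+1}\ge lN_l$ and $\varepsilon_{N_l-1}\le4^{-l}/80$. Let $h_l=2^{-l}/N_l$. Put $A(0)=0$, $A=h_1$ on $[1,\infty)$, and
\[
 A(x)=\min\{h_l,\ h_{l+1}+x-2^{-l}\}\qquad\text{for }2^{-l}\le x\le2^{1-l}.
\]
This function is nondecreasing and $1$-Lipschitz, so $\Phi=\id-A$ defines a generator $f$. The shocks of the iteration are $A_k=B_k=A\circ\Phi^{(k-1)}$.

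Fix a large $l$, write $h=h_l$ and $N=N_l$, and take the grid $x_i=2^{-l}+ih$. All the terms $o(1)$ below are uniform as $l\to\infty$. By the Fr\'echet--Hoeffding lower bound every copula is $1-o(1)$ on this grid, and so has $\Lambda_{NN}=o(1)$. On $[x_1,x_N]$ we have $\Phi(x)=x-h$, whence $A_i(x_i)-A_i(x_{i-1})=h-h_{l+1}$. Also, $A_k\le h$ on $[0,x_N]$, and the increments of the $A_k$ over $[x_{i-1},x_i]$ add up to at most $h$. So every iterate of order at least $N$ has
\[
 G_{ii}\ge(h-h_{l+1})^2,\qquad\sum_jG_{ij}\le he^h(e^h-1).
\]
Lemma \ref{rank}\textbf{(a)} gives $V_{ii}\ge(1-o(1))h^2$ and $\sum_jV_{ij}\le(1+o(1))h^2$ for these iterates, and hence for $\overline\Pi_{f,f}$.

Both quantities are signed sums of four values of $\Lambda$. So a copula within $h^2/20$ of $\overline\Pi_{f,f}$ has $V_{ii}\ge(\frac45-o(1))h^2$ and $\sum_jV_{ij}\le(\frac65+o(1))h^2$. By Lemma \ref{rank}\textbf{(b)} it is not in $\cS_{N-1}$. With $n=N-1$ we conclude that $\dist(\overline\Pi_{f,f},\cS_n)\ge4^{-l}/(20N^2)\ge\varepsilon_n/n^2$.
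\end{proof}

The flip $C(u,v)\mapsto u-C(u,1-v)$ is an isometry that fixes $\Pi$ and conjugates the RMM transformations to the maxmin transformations of \cite{DuOmOrRu}. So Theorems \ref{thm:main} and \ref{thm:single} hold, with the same constants, for the maxmin limits of \cite[Theorem 10]{KKMO}.

\section{Multivariate reflected maxmin copulas: measures on chains}\label{sec:chains}

A shock moves all the components linked by maxima in the same direction. This leads to the following problem, which we study first on its own. From now on $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the dimension.

Order $\RR^r$ coordinatewise. A \emph{chain} is a set of pairwise comparable points, and an \emph{antichain} is a set of pairwise incomparable ones. An \emph{orthant} is a set $\{\by:\by\le\mathbf a\}$, where the coordinates of $\mathbf a$ may be infinite. All measures in this section have finite support, and $\|\mu-\nu\|$ is the largest difference of their values on an orthant. Let
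\[
 \Delta_n(r)=\sup_\mu\inf_\nu\|\mu-\nu\|,
\]
where $\mu,\nu$ are probability measures on $\RR^r$ and $\nu$ is carried by $n$ chains. Projections of chains are chains, so $\Delta_n(r)$ is nondecreasing in $r$.

\begin{lemma}\label{plane}
We have $1/(4n+4)\le\Delta_n(2)\le1/n$.
\end{lemma}

\begin{proof}
Split $\mu$ into $n$ parts of mass $1/n$ in the order of the first coordinate, dividing atoms if necessary. Replace each part by the comonotone measure with the same margins. For a given orthant this changes the contribution of at most one part.

For the lower bound let $\mu$ be uniform on the points $(i,-i)$, $0\le i\le n$. A chain meets at most one of the squares $(i-1,i]\times(-i-1,-i]$, so one of them has $\nu$-measure zero. Its indicator is a signed sum of four indicators of orthants.
\end{proof}

For the upper bound in higher dimensions we use the partial coloring lemma of Lovett and Meka \cite{LoMe}, with its accuracy parameter sent to zero by compactness:

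\smallskip
(LM) \emph{Let $w\in[-1,1]^M$, let $v_i$ be finitely many vectors in $\RR^M$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le M/16$. Then there is a $w'\in[-1,1]^M$ with at least $M/2$ coordinates in $\{-1,1\}$ such that $|\langle w'-w,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$.}
\smallskip

The dyadic decomposition in the next proof is standard (cf.\ \cite{Mat}), and repeated reweighting by partial colorings is used, for instance, in \cite{ReRo}. What we add is that an antichain behaves like a set of one dimension less.

\begin{lemma}\label{reweight}
Let $r\ge2$, let $Y\subset\RR^r$ be a disjoint union of $h$ antichains, and let $M=|Y|\ge43$. For all weights $w\colon Y\to[0,\lambda]$ there are weights $w'\colon Y\to[0,\lambda]$ with the same sum, at least half of them in $\{0,\lambda\}$, such that, as measures,
\[
 \|w-w'\|\lesssim\lambda\sqrt h\,(\log M)^{r-3/2}.
\]
\end{lemma}

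\begin{proof}
Let $\ell=\lfloor\log_2M\rfloor+1$ and $t=64r\ell^{r-2}$. We claim that any list of $M'\le M$ points of $\RR^m$ has at most $M'\ell^{m-1}/t$ sublists, called blocks, such that the trace of every orthant is a disjoint union of blocks and of at most $t\ell^{m-1}$ further points. For $m=1$ take consecutive runs of $t$ points. For $m>1$ sort the list by the last coordinate and, for each $0\le i<\ell$, cut from it consecutive runs of $2^i$ points. Every initial segment is a disjoint union of at most $\ell$ runs. Applying the case $m-1$ to each run proves the claim.

Apply the claim with $m=r-1$ to the $r$ coordinate projections of each antichain. This gives at most $M/64$ blocks. Consider an orthant $\{\by\le\mathbf a\}$ and let $\chi_j$ be the indicator of $\{y_j\le a_j\}$. If the orthant meets a given antichain, then no point of that antichain exceeds $\mathbf a$ in all coordinates, that is, $\prod_j(1-\chi_j)=0$ on it. So on this antichain $\prod_j\chi_j$ is a signed sum of fewer than $2^r$ products of at most $r-1$ of the $\chi_j$. It follows that on $Y$ the indicator of the orthant is a linear combination of indicators of blocks plus a vector $v$ with
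\[
 \|v\|_2\le2^r\sqrt{ht\ell^{r-2}}\lesssim\sqrt h\,\ell^{r-2}.
\]
Choose one such $v$ for each trace of an orthant; there are at most $(M+1)^r$ traces. Rescale $[0,\lambda]$ to $[-1,1]$ and use (LM), with $c_i=0$ for the indicators of the blocks and of $Y$, and with $c_i=4\sqrt{r\log(M+1)}$ for the vectors $v$. Its hypothesis holds because $M/64+2\le M/16$.
\end{proof}

\begin{proposition}\label{chains-upper}
For $r\ge2$ and $n\ge1$ we have $\Delta_n(r)\lesssim(\log2n)^{r-3/2}/n$.
\end{proposition}

\begin{proof}
It suffices to reach this error with $O(n)$ chains for $n\ge100$. Round each coordinate up to the next marginal quantile of order $i/n$, $1\le i\le n$. This changes $\mu$ by at most $r/n$ and leaves at most $n^r$ atoms, which we declare active. While the number $N$ of active atoms exceeds $n$, we perform the following step.

From the active atoms select disjoint antichains with more than $n\sqrt{n/N}$ points each, as long as this is possible. Their number is $h\le(N/n)^{3/2}$. By Dilworth's theorem \cite{Dil}, the atoms not selected lie on at most $n\sqrt{n/N}$ chains. They become inactive and keep their masses. If at most $N/2$ atoms remain active, the step ends.

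Otherwise more than $7N/16$ active atoms have mass at most $\lambda=16/N$, and we reweight these by Lemma \ref{reweight}. At most $N/16$ of them can get the mass $\lambda$. So at least $7N/32-N/16\ge N/8$ get the mass zero, and we delete them. The measure changes by
\[
 \lesssim\frac1N\Bigl(\frac Nn\Bigr)^{3/4}(\log n)^{r-3/2}=\Bigl(\frac nN\Bigr)^{1/4}\frac{(\log n)^{r-3/2}}n .
\]
In either case at most $7N/8$ atoms remain active. So the sums of $(n/N)^{1/4}$ and of $(n/N)^{1/2}$ over all steps are bounded by absolute constants. The first sum bounds the total error and the second the number of chains. The last active atoms need at most $n$ more chains.
\end{proof}

For the lower bound we begin with weights that are hard to approximate on half of their own points. We use the determinant bound of Lov\'asz, Spencer, and Vesztergombi \cite{LoSpVe}; its estimate through Kronecker powers follows Matou\v{s}ek, Nikolov, and Talwar \cite{MaNiTa}.

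\begin{lemma}\label{sparse}
For $m\ge1$ and $L\ge2$ there are $k\le L^m$ points $\mathbf z_1,\ldots,\mathbf z_k\in\{0,\ldots,k-1\}^m$, no two of which agree in any coordinate, and a nonzero vector of weights $w\in[0,1]^k$ on them, such that
\[
 \|w-w'\|\gtrsim(\log L)^{m-1}
\]
for all $w'\in[0,\infty)^k$ with at most $k/2$ nonzero entries.
\end{lemma}

\begin{proof}
The $L\times L$ lower triangular matrix of ones has the singular values $\bigl(2\sin\frac{(2j-1)\pi}{4L+2}\bigr)^{-1}\ge L/(\pi j)$, $1\le j\le L$. The rows of its $m$-th Kronecker power $U$ are indicators of orthants in $\{1,\ldots,L\}^m$. Let $\kappa\gtrsim L(\log L)^{m-1}$ be the number of $m$-tuples of positive integers with product at most $L$. At least $\kappa$ singular values of $U$ are no smaller than $L^{m-1}/\pi^m$. By the Cauchy--Binet formula, the squares of the $\kappa\times\kappa$ minors of $U$ add up to at least $(L^{m-1}/\pi^m)^{2\kappa}$. There are at most $(eL^m/\kappa)^{2\kappa}$ such minors. Hence the maximum $\gamma$ of $|\det G|^{1/k}$, over all $k$ and all $k\times k$ submatrices $G$ of $U$, satisfies
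\[
 \gamma\ge\frac{\kappa}{e\pi^mL}\gtrsim(\log L)^{m-1}.
\]
Fix a maximizing $G$; by Hadamard's inequality $\gamma\le\sqrt k$. Take the $k$ points that index its columns and replace their coordinates by ranks, breaking ties arbitrarily. The rows of $G$ remain indicators of orthants.

Let $\delta=\gamma/10^4$. If the sum of $w'$ exceeds $2k$, then $\|w-w'\|>k\ge\delta$ for all $w\in[0,1]^k$. Let $\Omega$ be the set of the remaining admissible $w'$. It is covered by at most $\binom{3k}k2^k\le16^k$ integer translates of cubes $[0,1]^J$ with $|J|\le k/2$. The volume of a zonotope in $\RR^k$ is the sum of the absolute determinants of all $k$-element subfamilies of its generators. So $G[0,1]^J+[-\delta,\delta]^k$ has volume
\[
 \sum_{J'\subseteq J}\ \sum_{|I|=|J'|}|\det G_{I,J'}|\,(2\delta)^{k-|J'|}\le4^k(2\delta\gamma)^{k/2}.
\]
Thus $G\Omega+[-\delta,\delta]^k$ has volume at most $(64\sqrt{2\delta\gamma})^k<\gamma^k$, while $G[0,1]^k$ has volume $\gamma^k$. So some $w\in[0,1]^k$ satisfies $\|G(w-w')\|_\infty>\delta$ for all $w'\in\Omega$. It is nonzero because $0\in\Omega$.
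\end{proof}

Next we repeat this configuration periodically on a hyperplane. The bivariate margins will force an approximating measure onto the given points, and a chain can contain only one of them.

\begin{proposition}\label{chains-lower}
For $r\ge4$ and $n\ge2$ we have $\Delta_n(r)\gtrsim(\log n)^{r-2}/n$.
\end{proposition}

\begin{proof}
By Lemma \ref{plane} we may assume that $n$ is large. Use Lemma \ref{sparse} with $m=r-1\ge3$ and $L=\lfloor n^{1/(10m)}\rfloor$, and let $B=\lceil(4n/k)^{1/m}\rceil$. Then
\begin{equation}\label{sizes}
 k\le n^{1/10},\qquad4n\le kB^m\le2^{m+2}n,\qquad B^{m-2}\ge B^{m/3}\ge n^{3/10}.
\end{equation}
For $\mathbf b\in\{0,\ldots,B-1\}^m$ call $(k\mathbf b+\{0,\ldots,k-1\}^m)\times\mathbb Z$ a cell. Complete each point $k\mathbf b+\mathbf z_l$ by a last coordinate so that all $r$ coordinates add up to zero. These points form an antichain $Z$. Let $\mu$ give them the masses $w_l/\omega$, where $\omega=B^m\sum_lw_l\lesssim n$.

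Let $\nu$ be carried by $n$ chains, with $\|\mu-\nu\|\le\varepsilon$, and let $R=mkB$. Round all coordinates up to integers and truncate them to $[-R,R]$. This fixes $Z$, preserves chains, and does not increase the distance. So we may assume that $\nu$ lives on $\{-R,\ldots,R\}^r$. Define
\[
 \varphi(\by)=(y_1+\cdots+y_r)^2+\sum_{j=2}^m\varphi_j(y_1,y_j),
\]
where $\varphi_j=0$ if $(y_1,y_j)\equiv(z_{l1},z_{lj})\pmod k$ for some $l$, and $\varphi_j=1$ otherwise. The residue of $y_1$ determines $l$. Hence $\varphi=0$ on $Z$ and $\varphi\ge1$ at all other points of the cells.

The bivariate margins of $\mu$ and $\nu$ differ by at most $4\varepsilon$ at each point, so $\int\varphi_j\,d\nu\le4(2R+1)^2\varepsilon$. Next, $y_j=R-\sum_{a=-R}^{R-1}1_{\{y_j\le a\}}$. So $(y_1+\cdots+y_r)^2$ is a combination of indicators of orthants whose coefficients have absolute sum at most $(3rR)^2$. Altogether,
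\[
 \int\varphi\,d\nu=\int\varphi\,d(\nu-\mu)\lesssim k^2B^2\varepsilon .
\]

The measure $\nu$ charges at most $n\le kB^m/4$ points of $Z$. So at least half of the cells contain at most $k/2$ charged points of $Z$. In one of these cells the mass of $\nu$ outside $Z$ is $\lesssim k^2B^{2-m}\varepsilon$, which by \eqref{sizes} is at most $\varepsilon$ for large $n$. Let $w_l'/\omega$ be the masses of $\nu$ at the points of $Z$ in this cell. On a box in the first $m$ coordinates, $\mu$ and $\nu$ differ by at most $2^m\varepsilon$. Hence $\|w-w'\|\le(2^m+1)\omega\varepsilon\lesssim n\varepsilon$, and Lemma \ref{sparse} gives $n\varepsilon\gtrsim(\log n)^{m-1}$.
\end{proof}

\section{Multivariate reflected maxmin copulas: the general case}\label{sec:multi}

We return to copulas and assume that $r=\max\{p,q\}\ge2$. Let $\delta(n)=1/n$ if $r=2$, and $\delta(n)=(\log2n)^{r-3/2}/n$ if $r\ge3$. For a $p$-copula $K$ put
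\[
 \ell_K(\mathbf t)=1-K(\bone-\mathbf t),\qquad\mathbf t\in[0,1]^p.
\]
If $\bone-\xi$ has the distribution function $K$, then $\ell_K(\mathbf t)$ is the probability that $\xi_j\le t_j$ for some $j$.

\begin{lemma}\label{margins}
For every $p$-copula $K$ and $n\ge1$ there are nondecreasing functions $G_{ij}\colon[0,1]\to[0,1]$ with $\sum_{i=1}^nG_{ij}=\id$ for each $j\le p$, such that
\[
 \Bigl|\ell_K(\mathbf t)-\sum_{i=1}^n\max_jG_{ij}(t_j)\Bigr|\lesssim\delta(n)\qquad\text{for all }\mathbf t.
\]
\end{lemma}

\begin{proof}
Discretize $K$ and apply Lemma \ref{plane} or Proposition \ref{chains-upper}. We get a probability measure $\nu=\nu_1+\cdots+\nu_n$, with each $\nu_i$ on a finite chain, whose distribution function is within $\varepsilon\lesssim\delta(n)$ of $K$. This distribution function is $\sum_i\min_jF_{ij}(u_j)$, where the $F_{ij}$ are the margins of $\nu_i$. Let $F_j=\sum_iF_{ij}$. Linear interpolation gives nondecreasing functions $H_{ij}$ on $[0,1]$ with $H_{ij}\circ F_j=F_{ij}$ and $\sum_iH_{ij}=\id$.

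The function $\sum_i\min_jH_{ij}(u_j)$ is $1$-Lipschitz in each variable, and $|F_j(u)-u|\le\varepsilon$ on $[0,1]$. So it is within $(p+1)\varepsilon$ of $K$. Since $H_{ij}(1)$ is the mass of $\nu_i$ for every $j$, we may take $G_{ij}(t)=H_{ij}(1)-H_{ij}(1-t)$.
\end{proof}

\begin{lemma}\label{onesided}
Let $m=2^L$ for an integer $L\ge0$. In any system, the shocks with $A_{kj}=0$ for all $j>p$ can be replaced by at most $2m$ shocks of the same kind so that the copula changes by $\lesssim\delta(m)$. The same holds for the shocks with $A_{kj}=0$ for all $j\le p$.
\end{lemma}

\begin{proof}
By symmetry we consider the first case. Let $k$ run over the shocks in question and $j$ over $1,\ldots,p$. We cut the shocks into layers $i=0,1,\ldots$ by setting
\[
 w_{ki}=\max_jA_{kj}(i),\qquad A_{kj}^{i}=\min\{(A_{kj}-w_{ki})_+,\ w_{k,i+1}-w_{ki}\}.
\]
Then $A_{kj}^i=0$ on $[0,i]$, and
\[
 A_{kj}=\sum_iA_{kj}^i,\qquad\max_jA_{kj}(x_j)=\sum_i\max_jA_{kj}^i(x_j).
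\]
Let $R_j^i=\sum_kA_{kj}^i$ and $\omega_i=\sum_k(w_{k,i+1}-w_{ki})$. Since $\sum_kA_{kj}'\le1$, we have $R_j^i\le\omega_i\le p$.

Fix $i$ with $\omega_i>0$. Choose $(k,t)$ uniformly from the disjoint union of the intervals $(w_{ki},w_{k,i+1}]$, and let $\eta_j=\inf\{x:A_{kj}(x)\ge t\}\in[0,\infty]$. For finite $x$ the event $\eta_j\le x$ has probability $R_j^i(x)/\omega_i$. Applying Sklar's theorem to $\eta$ and computing the probability that $\eta_j\le x_j$ for some $j$, we get a copula $K$ with
\[
 \sum_k\max_jA_{kj}^i(x_j)=\omega_i\,\ell_K\bigl(R_1^i(x_1)/\omega_i,\ldots,R_p^i(x_p)/\omega_i\bigr).
\]
For $i\le L$ apply Lemma \ref{margins} with $2^{L-i}$ terms, and replace the layer by the shocks with components $\omega_iG_{lj}(R_j^i/\omega_i)$, $1\le l\le2^{L-i}$. These still add up to $R_j^i$. Delete the layers with $i>L$, which adds their $R_j^i$ to $A_{0j}$. We obtain a system with fewer than $2m$ new shocks.

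Now consider the exponent $\sum_jA_{0j}(x_j)+\sum_k\max_jA_{kj}(x_j)$, and let $x^*=\max_jx_j$. Layer $i$ does not change it if $i\ge x^*$. Otherwise it changes it by $\lesssim\delta(2^{L-i})\le2^i\delta(m)$ if $i\le L$, and by at most $p^2$ if $i>L$. Both the old and the new copula are at most $e^{-x^*}$ at the point under consideration. So they differ by
\[
 \lesssim\sum_{i\le L}e^{-i}2^i\delta(m)+\sum_{i>L}e^{-i}\lesssim\delta(m).\qedhere
\]
\end{proof}

\begin{lemma}\label{reduction}
We have $\Delta_{n+r}(r)\le3e^rE_n(p,q)$.
\end{lemma}

\begin{proof}
By symmetry let $p=r$. Let $\mu$ be a finitely supported probability measure on $\RR^r$ with margins $F_j$ and a copula $K$. Take the $G_{ij}$ of Lemma \ref{margins} with $N$ terms. Consider the shocks with components $G_{ij}(\min\{x,1\})$ for $j\le p$ and zero for $j>p$. As $N\to\infty$, their copulas at $(e^{-\bx},\bone)$ tend to $e^{-\ell_K(\bx)}$, uniformly in $\bx\in[0,1]^r$. So for $\varepsilon>E_n(p,q)$ there is an $S\in\cS_n$ with $|S(e^{-\bx},\bone)-e^{-\ell_K(\bx)}|\le\varepsilon$ on this cube.

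Count each $A_{0j}$, $j\le p$, in a system of $S$ as one more shock. Then
\[
 S(e^{-\bx},\bone)=e^{-\ell(\bx)},\qquad\ell(\bx)=\sum_{k=1}^{n+r}\max_{j\le r}A_{kj}(x_j).
\]
On the cube $x_1\le\ell(\bx)\le r$ and $\ell_K\le1$, so $|\ell-\ell_K|\le e^r\varepsilon$. With $w_k=\max_{j\le r}A_{kj}(1)$, the function
\[
 H(\bu)=\ell(\bone)-\ell(\bone-\bu)=\sum_k\min_{j\le r}\bigl(w_k-A_{kj}(1-u_j)\bigr)
\]
is therefore within $2e^r\varepsilon$ of $K$. This remains true if we redefine each term to be zero when some $u_j=0$. After the substitution $u_j=F_j(y_j)$, the $k$-th term is the distribution function of a measure of mass $w_k$ on a finite chain. The sum of these measures is within $2e^r\varepsilon$ of $\mu$. Its mass $\ell(\bone)$ lies in $[1,1+e^r\varepsilon]$, so normalizing it costs at most $e^r\varepsilon$ more.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $p,q\ge1$, $r=\max\{p,q\}$, and $n\ge2$. With constants depending only on $p+q$, the following hold.
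\begin{description}
 \setlength\itemsep{.5em}
 \item[(a)] If $r=2$, then $\dfrac1n\lesssim E_n(p,q)\lesssim\dfrac1n$.
 \item[(b)] If $r=3$, then $\dfrac1n\lesssim E_n(p,q)\lesssim\dfrac{(\log n)^{3/2}}n$.
 \item[(c)] If $r\ge4$, then $\dfrac{(\log n)^{r-2}}n\lesssim E_n(p,q)\lesssim\dfrac{(\log n)^{r-3/2}}n$.
\end{description}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{reduction}, together with Lemma \ref{plane} and Proposition \ref{chains-lower}.

For the upper bounds take any system and a power of two $m$. Keep the shocks that have a weight greater than $1/m$; there are at most $dm$ of them. Split every other shock into two, one retaining its first $p$ components and one its last $q$. In \eqref{system} this replaces $(P_k+Q_k-1)_+$ by $P_kQ_k$, and
\[
 0\le P_kQ_k-(P_k+Q_k-1)_+\le(1-P_k)(1-Q_k).
\]
Put $P_0=\exp(-\sum_{j\le p}A_{0j}(x_j))$ and define $Q_0$ likewise. Replacing the factors one at a time, we see that the copula changes by at most
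\[
 \sum_{k\text{ split}}\Bigl[(1-P_k)\prod_{l\ge0,\,l\ne k}P_l\Bigr]\Bigl[(1-Q_k)\prod_{l\ge0,\,l\ne k}Q_l\Bigr].
\]
If $j$ attains the maximum in the definition of $P_k$, the first bracket is at most $e^{-x_j}(e^{A_{kj}(x_j)}-1)$, which is at most $1/m$ by Lemma \ref{weight}. The second brackets are probabilities of disjoint events, so their sum is at most $1$. The splitting thus costs at most $1/m\lesssim\delta(m)$.

Two applications of Lemma \ref{onesided} now leave at most $(d+4)m$ shocks, so $E_{(d+4)m}(p,q)\lesssim\delta(m)$. Since $E_n$ is nonincreasing in $n$ and at most $1$, the proof is complete.
\end{proof}

By Proposition \ref{dependent} the upper bounds hold uniformly in the starting copula, with $n+d$ transformations. Flipping $q$ variables changes distances by a factor of at most $2^q$, so the theorem also holds for the multivariate maxmin transformations of \cite{DuOmOrRu}.

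\medskip
\textbf{Remark.} The two exponents in \textbf{(c)} are those of the bounds in \cite{MaNiTa} and \cite{Nik} for Tusn\'ady's problem on coloring points in dimension $r-1$. For recent progress on that problem see \cite{Wei,Wen}. Lemma \ref{sparse} has to allow arbitrary nonnegative weights, so a lower bound for colorings does not by itself improve it. If that lemma holds with the exponent $m-\frac12$ for $m\ge3$, then the proof of Proposition \ref{chains-lower} shows that the upper bound in \textbf{(c)} is sharp. \qed

\begin{thebibliography}{00}

\bibitem{AiBiNi} C.\ Aistleitner, D.\ Bilyk, A.\ Nikolov, \textsl{Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling}, in: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016), Springer, 2018; arXiv:1703.06127.

\bibitem{ArCrGi} J.\ Arbel, M.\ Crispino, S.\ Girard, \textsl{Dependence properties and Bayesian inference for asymmetric multivariate copulas}, J.\ Multivariate Anal., \textbf{174} (2019), 104530; arXiv:1902.00791.

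\bibitem{Dil} R.\ P.\ Dilworth, \textsl{A decomposition theorem for partially ordered sets}, Ann.\ of Math., \textbf{51} (1950), 161--166.

\bibitem{DuGiMa} F.\ Durante, S.\ Girard, G.\ Mazo, \textsl{Marshall--Olkin type copulas generated by a global shock}, J.\ Comput.\ Appl.\ Math., \textbf{296} (2016), 638--648.

\bibitem{DuOmOrRu} F.\ Durante, M.\ Omladi\v{c}, L.\ Ora\v{z}em, N.\ Ru\v{z}i\'{c}, \textsl{Shock models with dependence and asymmetric linkages}, Fuzzy Sets and Systems, \textbf{323} (2017), 152--168.

\bibitem{DuSe} F.\ Durante, C.\ Sempi, Principles of Copula Theory, CRC/Chapman \& Hall, Boca Raton (2015).

\bibitem{KKMO} D.\ Kokol Bukov\v{s}ek, T.\ Ko\v{s}ir, B.\ Moj\v{s}kerc, M.\ Omladi\v{c}, \textsl{Asymmetric linkages: maxmin vs.\ reflected maxmin copulas}, Fuzzy Sets and Systems, \textbf{393} (2020), 75--95; numbering as in arXiv:1808.07737.

\bibitem{KoOm} T.\ Ko\v{s}ir, M.\ Omladi\v{c}, \textsl{Reflected maxmin copulas and modeling quadrant subindependence}, Fuzzy Sets and Systems, \textbf{378} (2020), 125--143.

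\bibitem{Lieb} E.\ Liebscher, \textsl{Construction of asymmetric multivariate copulas}, J.\ Multivariate Anal., \textbf{99} (2008), 2234--2250.

\bibitem{LoSpVe} L.\ Lov\'asz, J.\ Spencer, K.\ Vesztergombi, \textsl{Discrepancy of set-systems and matrices}, European J.\ Combin., \textbf{7} (1986), 151--160.

\bibitem{LoMe} S.\ Lovett, R.\ Meka, \textsl{Constructive discrepancy minimization by walking on the edges}, SIAM J.\ Comput., \textbf{44} (2015), 1573--1582.

\bibitem{Maga} B.\ Maga, \textsl{On the approximation of permutons}, arXiv:2605.02298 (2026).

\bibitem{Mars} A.\ W.\ Marshall, \textsl{Copulas, marginals, and joint distributions}, in: Distributions with Fixed Marginals and Related Topics, IMS Lecture Notes -- Monograph Series, \textbf{28} (1996), 213--222.

\bibitem{MaOl} A.\ W.\ Marshall, I.\ Olkin, \textsl{A multivariate exponential distribution}, J.\ Amer.\ Statist.\ Assoc., \textbf{62} (1967), 30--44.

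\bibitem{Mat} J.\ Matou\v{s}ek, \textsl{On the discrepancy for boxes and polytopes}, Monatsh.\ Math., \textbf{127} (1999), 325--336.

\bibitem{MaNiTa} J.\ Matou\v{s}ek, A.\ Nikolov, K.\ Talwar, \textsl{Factorization norms and hereditary discrepancy}, Int.\ Math.\ Res.\ Not., \textbf{2020}, 751--780.

\bibitem{Nels} R.\ B.\ Nelsen, An Introduction to Copulas, 2nd edition, Springer, New York (2006).

\bibitem{Nik} A.\ Nikolov, \textsl{Tighter bounds for the discrepancy of boxes and polytopes}, Mathematika, \textbf{63} (2017), 1091--1113.

\bibitem{OmRu} M.\ Omladi\v{c}, N.\ Ru\v{z}i\'{c}, \textsl{Shock models with recovery option via the maxmin copulas}, Fuzzy Sets and Systems, \textbf{284} (2016), 113--128.

\bibitem{ReRo} V.\ Reis, T.\ Rothvoss, \textsl{Linear size sparsifier and the geometry of the operator norm ball}, in: Proceedings of the ACM--SIAM Symposium on Discrete Algorithms, 2020.

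\bibitem{Skla} A.\ Sklar, \textsl{Fonctions de r\'{e}partition \`{a} $n$ dimensions et leurs marges}, Publ.\ Inst.\ Statist.\ Univ.\ Paris, \textbf{8} (1959), 229--231.

\bibitem{Ull} M.\ Ullrich, \textsl{Discrepancy and numerical integration for the worst measure}, arXiv:2611.37951 (2026).

\bibitem{Wei} Z.\ Wei, \textsl{Tight bounds for Tusn\'ady's problem in the plane}, arXiv:2610.08130 (2026).

\bibitem{Wen} N.\ Wengiel, \textsl{Resolving Tusn\'ady's problem}, arXiv:2611.06998 (2026).

\end{thebibliography}
\end{document}
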